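\documentclass[english,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The best exponential basis for shortcut to adiabaticity protocols in a linear control system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the acceleration of a charged particle in a fixed time, with the first $n$ derivatives of its speed equal to zero at both ends, and we ask which basis of functions gives the cheapest shortcut to adiabaticity. All bases of $M$ real or complex exponentials with exponents of modulus at most $\omega$ are compared, at leading order as $\omega\to\infty$. For the minimal size $M=2n+2$, the basis supplied by energy-regularized optimal control is the best one only if $n=1$. For even $n$, the best basis is the optimal control basis of order $n+1$ with its two fast real exponentials removed, and its excess cost is proportional to $1/\sin\frac{\pi}{2n+2}-1$. For odd $n$, this value is exceeded by an exponentially small amount, whose asymptotics we determine. For fixed $n$ and large enough $M$, the best fast exponents are instead all equal to $\pm\omega$. When $m$ exponentials are devoted to one end and $m$ and $n$ grow proportionally, real exponents are asymptotically optimal if and only if $\lim n/m\le\sqrt5/3$. The proofs rest on sharp inequalities for exponential sums on a half-line.
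\end{abstract}

\section{Introduction}\label{sec1}
Optimal control theory (OCT) and shortcuts to adiabaticity (STA) are two widely used ways of steering a physical system in a finite time~\cite{glaser,rmp}. In the inverse engineering version of STA, the trajectory is expanded over a few functions, the coefficients are fitted to the boundary conditions, and the field is read from the equation of motion. The remaining freedom can be used to lower a cost, either with the maximum principle~\cite{chen,ding} or numerically within a given ansatz~\cite{xing}. The ansatz itself is usually chosen for convenience.

Martikyan, Gu\'ery-Odelin and Sugny~\cite{mgs} examined this choice in a linear model where $n$ derivatives of the trajectory must vanish at the initial and final times. For $n=1$, they found that four real exponentials do much better than low order polynomial or trigonometric expansions. These exponentials are the modes of a regularized optimal control problem, and they proposed OCT as a guide for selecting the basis. A question follows naturally: \emph{is the basis suggested by OCT the best one, and if not, which is?} The cost can always be lowered with more functions or with faster ones. We therefore fix the number of exponentials and a bound $\omega$ on their exponents, and we optimize everything else in the regime of large $\omega$ studied in Ref.~\cite{mgs}.

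Several related facts are known. Linear quadratic extremals are exponential sums, which split into two boundary layers and an interior arc under a hyperbolicity assumption~\cite{omalley,fliess}. When the control is cheap, the fast exponents form a Butterworth pattern~\cite{kalman}. These results describe the optimum of a given functional and do not compare bases. Our problem reduces to finding the least integral square error $\gamma(m,n)$ of the step response of a stable filter with $m$ poles in the unit disc and relative degree at least $n$. The M\"untz--Legendre inequality $|f(0)|^2\le2\sum_j\re\mu_j\int_0^\infty|f|^2$, for sums of decaying exponentials $e^{-\mu_jt}$~\cite{bez,erdelyi}, settles the case $n=1$. For $m=n$, the standard forms of servomechanism theory minimize the same error at a fixed \emph{product} of the poles~\cite{graham}. They give $\gamma(n,n)\ge n/2$, which turns out to be sharp only for $n\le2$. We are not aware of an earlier solution at general order under a bound on each pole.

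We find two regimes. For bases of minimal size, OCT misses the optimum by one order: when $n$ is even, the best exponents are among those of the regularized problem of order $n+1$. For large bases, the best fast exponents are real and repeated. At high order, real exponents stop being asymptotically optimal exactly at the ratio $n/m=\sqrt5/3$.

Section~\ref{sec2} states the problem and Sec.~\ref{sec3} reduces it to a half-line. Bases of minimal and of larger size are treated in Secs.~\ref{sec4} and~\ref{sec5}, and they are compared with OCT in Sec.~\ref{sec6}. Section~\ref{sec7} covers other costs, including one used for atomic transport, and Sec.~\ref{sec8} lists what remains open. The more technical proofs are in the Supplementary Material.

\section{The model system}\label{sec2}
We use the model of Ref.~\cite{mgs}. The normalized speed $x$ of a damped charged particle in a field $u$ obeys $\dot x+x=u$. For a fixed time $T>0$ and an order $n\ge1$, a \emph{protocol} is a real trajectory such that
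\begin{equation}\label{bc}
x(0)=0,\quad x(T)=1,\quad x^{(j)}(0)=x^{(j)}(T)=0\quad(1\le j\le n).
\end{equation}
Its cost is $\mathcal C=\int_0^T(x^2+\dot x^2)dt$. Without the conditions on the derivatives, the optimum is the singular arc $x_S=\sinh t/\sinh T$. Its initial and final slopes are $A_0=1/\sinh T$ and $A_1=\coth T$. Setting $e=x_S-x$ and integrating by parts, we get
\begin{equation}\label{excess}
\mathcal C=\coth T+\int_0^T(e^2+\dot e^2)dt.
\end{equation}

Let $D=d/dt$. An \emph{exponential basis of size $M$ and bandwidth $\omega$} is a basis of solutions of $P(D)x=0$, where $P$ is a real polynomial of degree $M$ whose roots, the \emph{exponents}, have modulus at most $\omega$. Repeated roots are allowed, so polynomial and trigonometric expansions are included. We denote by $\mathcal C^*_{n,M}(\omega)$ the infimum of $\mathcal C$ over all such bases and all protocols in their span. We will see that $\mathcal C^*_{n,M}-\coth T$ is of order $1/\omega$ for $M\ge2n+2$. A family of bases is called \emph{best} if it attains the coefficient of $1/\omega$.

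\section{Reduction to boundary layers}\label{sec3}
For large $\omega$, a good protocol leaves the singular arc only near the two ends, where it has to cancel the slopes $A_0$ and $A_1$. We call \emph{layer of type $(m,n)$} a real function $f$ on $[0,\infty)$ such that
$$
\prod_{j=1}^m(D+\mu_j)f=0,\qquad f(0)=1,\qquad f^{(k)}(0)=0\quad(1\le k<n),
$$
for some \emph{rates} $\mu_j$, closed under conjugation, with $\re\mu_j>0$ and $|\mu_j|\le1$. We define $\gamma(m,n)=\inf\int_0^\infty f^2$, where both the rates and the coefficients vary.

\begin{result}\label{r1}
For fixed $T$, $n$ and $M\ge2n+2$, as $\omega\to\infty$,
$$
\mathcal C^*_{n,M}(\omega)=\coth T+\frac1\omega\min_{\substack{m_0+m_1=M-2\\ m_0,m_1\ge n}}\big[A_0^2\gamma(m_0,n)+A_1^2\gamma(m_1,n)\big]+o(1/\omega).
$$
Given layers $f_0$ and $f_1$ with rates $\mu_j$ and $\mu'_j$, the basis with exponents $\pm1$, $-\omega\mu_j$ and $\omega\mu'_j$ contains, for large $\omega$, a protocol of cost
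\begin{equation}\label{twolayers}
\mathcal C=\coth T+\frac1\omega\Big[A_0^2\int_0^\infty f_0^2+A_1^2\int_0^\infty f_1^2\Big]+O(\omega^{-2}).
\end{equation}
If this basis has size $2n+2$, it contains no other protocol.
\end{result}

The proof is in Supplementary Sec.~\ref{sA}. It also shows that an excess cost $O(1/\omega)$ is impossible for $M<2n+2$.

We study layers through the transfer function $H(s)=1-s\hat f(s)$, where $\hat f$ is the Laplace transform. Layers of type $(m,n)$ correspond exactly to real rational functions with $H(0)=1$, $H=O(s^{-n})$ at infinity, and at most $m$ poles, all in $\{\re s<0,\ |s|\le1\}$. In particular $m\ge n$. By Parseval's identity, $\int f^2=I[H]$, where
\begin{equation}\label{parseval}
I[H]=\frac1{2\pi}\int_{\mathbb R}\frac{|1-H(i\xi)|^2}{\xi^2}d\xi=-H'(0)+\frac1{2\pi}\int_{\mathbb R}\frac{|H(i\xi)|^2-1}{\xi^2}d\xi.
\end{equation}
The second equality holds for every real rational $H$ which is bounded in $\re s\ge0$ and equals 1 at the origin. Indeed, $|1-H|^2=2\re(1-H)+|H|^2-1$. The first term contributes $-H'(0)$, as is seen by writing $H$ as the Laplace transform of a measure and using $\int_{\mathbb R}(1-\cos\xi t)\xi^{-2}d\xi=\pi t$. From now on we write $w(\xi)=|H(i\xi)|^2$ and $z_j=1/\mu_j$.

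\section{Bases of minimal size}\label{sec4}
We first take $M=2n+2$, so that $m_0=m_1=n$. Let $B_N$ be the Butterworth polynomial of degree $N$. Its roots lie on the left half of the unit circle, and
$$
B_N(0)=1,\qquad B_N(s)B_N(-s)=1+(-1)^Ns^{2N},\qquad c_N:=B_N'(0)=\frac1{\sin(\pi/2N)}.
$$
It vanishes at $s=-1$ if and only if $N$ is odd.

\begin{result}\label{r2}
If $n$ is even, then
$$
\gamma(n,n)=c_{n+1}-1,
$$
and the only minimizer is $H=(1+s)/B_{n+1}(s)$. If $n$ is odd, let $r=\prod_{j=1}^{(n+1)/2}\tan^2\frac{(2j-1)\pi}{4n+4}$. Then
\begin{equation}\label{odd}
\frac{2r^2}{(1+r)^2}\le\gamma(n,n)-(c_{n+1}-1)\le\frac{4r^2}{(1-3r)^2}.
\end{equation}
As $n\to\infty$ through odd values, this difference is $4r^2+O(r^3)=e^{-(8G/\pi+o(1))n}$, where $G$ is Catalan's constant.
\end{result}

The idea is to add a fictitious pole at $-1$ and to compare with the Butterworth filter of the next order. A layer of type $(n,n)$ has $H=1/p$, with $p(s)=\prod_{j=1}^n(1+z_js)$. Set $q=(1+s)p$ and $B=B_{n+1}$. We have
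$$
-(B/q)'(0)=1+p'(0)-c_{n+1},\qquad
\Big|\frac Bq(i\xi)\Big|^2=w\,\frac{1+\xi^{2n+2}}{1+\xi^2}=w-\xi^2w\,\frac{1-\xi^{2n}}{1+\xi^2}.
$$
Applying Eq.~\eqref{parseval} to $1/p$ and to $B/q$ and subtracting, we obtain the exact identity
\begin{equation}\label{key}
I[1/p]=c_{n+1}-1+I[B/q]+\Delta,\qquad \Delta=\frac1\pi\int_0^\infty\frac{1-\xi^{2n}}{1+\xi^2}\,w(\xi)\,d\xi.
\end{equation}
The bandwidth constraint determines the sign of $\Delta$. The change of variable $\xi\to1/\xi$ on $[1,\infty)$ gives
\begin{equation}\label{fold}
\Delta=\frac1\pi\int_0^1\frac{1-\xi^{2n}}{1+\xi^2}\,w(\xi)\Big[1-\prod_{j=1}^n\frac{|1+i\xi z_j|^2}{|\xi+iz_j|^2}\Big]d\xi.
\end{equation}
Since $|\xi+iz|^2-|1+i\xi z|^2=(1-\xi^2)(|z|^2-1)$ and $|z_j|\ge1$, every factor of the product is at most 1. Hence $\Delta\ge0$, with equality exactly when all the rates have modulus 1.

It follows that $I[1/p]\ge c_{n+1}-1$, and that equality forces $q=B$. For even $n$, $p=B/(1+s)$ is a polynomial with its roots on the unit circle, and both remainders in Eq.~\eqref{key} vanish. This proves the first statement. The odd case is treated in Supplementary Sec.~\ref{sB}, where the upper bound is obtained from an explicit polynomial.

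For even $n$, the best basis of minimal size is thus given by the equation
\begin{equation}\label{best}
(1-D^2)\Big(1+\frac{D^2}{\omega^2}+\frac{D^4}{\omega^4}+\dots+\frac{D^{2n}}{\omega^{2n}}\Big)x=0.
\end{equation}
Its fast exponents are the vertices of a regular $(2n+2)$-gon of radius $\omega$, except for the two real vertices. By the uniqueness in Result~\ref{r2} and the compactness argument of Supplementary Sec.~\ref{sA}, every best family of this size has the same exponents up to $o(\omega)$.

\section{Bases of larger size}\label{sec5}
For $m>n$, the boundary conditions leave some coefficients free. The natural real candidate is the Laguerre basis $t^ke^{-t}$, $0\le k<m$, in which all the rates equal 1. We show in Supplementary Sec.~\ref{sC} that the least value of $\int f^2$ in this basis is
\begin{equation}\label{lag}
\gamma_L(m,n)=\sum_{j=0}^{n-1}\Big(j+\frac12\Big)\frac{\prod_{k=1}^{j}(m-j+2k-1)}{\prod_{k=0}^{j}(m-j+2k)}\le m-\sqrt{m^2-n^2}.
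\end{equation}
We set $\bar n=n-\frac12$ and $\theta_c=\sqrt5/3\approx0.745$.

\begin{result}\label{r3}
(i) If $\bar n\le\theta_cm$, then
$$
m-\sqrt{m^2-\bar n^2}\le\gamma(m,n)\le\gamma_L(m,n)\le m-\sqrt{m^2-n^2}.
$$
For layers with real rates, the same lower bound holds for all $n\le m$.

(ii) Let $m\to\infty$ and $n/m\to\theta\in(0,1]$. Then $\gamma(m,n)/\gamma_L(m,n)\to1$ if and only if $\theta\le\theta_c$. For $\theta>\theta_c$, all limit points of $\gamma(m,n)/m$ are strictly below $1-\sqrt{1-\theta^2}$, and lie between $(\sqrt5\,\theta-1)/2$ and $1.031$ times this number.

(iii) For each $n$ there is an $m_*(n)$ such that, for $m\ge m_*(n)$, $\gamma(m,n)=\gamma_L(m,n)$ and the Laguerre layer is the only minimizer.
\end{result}

We derive here the lower bounds, which explain the value of $\theta_c$. The argument is a weighted version of the Bode integrals used for feedback limitations~\cite{middleton}. For $\rho>0$, let $W(\xi)=(1-\rho^2\xi^2)^{-1/2}$ if $|\xi|<1/\rho$, and $W=0$ otherwise. We have
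\begin{equation}\label{ints}
\int_{\mathbb R}\frac{W-1}{\xi^2}d\xi=0,\qquad
\frac1{2\pi}\int_{\mathbb R}W\,\frac{\log|1+z^2\xi^2|}{\xi^2}d\xi=\re\sqrt{\rho^2+z^2}-\rho,
\end{equation}
with the principal square root. The first formula follows from the primitive $(1-\sqrt{1-\rho^2\xi^2})/\xi$. The second is obtained for real $z$ by differentiating with respect to $z^2$. It extends to all complex $z$ by analytic continuation and continuity. The choice $z=i\rho$ gives $\frac1{2\pi}\int\xi^{-2}W\log W\,d\xi=\rho/2$.

Now write $H=\prod_k(1+y_ks)/\prod_j(1+z_js)$, so that $w=\prod_k|1+y_k^2\xi^2|/\prod_j|1+z_j^2\xi^2|$. There are at least $n$ more poles than zeros. In Eq.~\eqref{parseval}, we use $w\ge W+W\log(w/W)$ where $W>0$, and $w\ge0$ elsewhere. With $h_\rho(z)=\re\sqrt{\rho^2+z^2}-\re z$, Eq.~\eqref{ints} yields
\begin{equation}\label{dual}
I[H]\ge\bar n\rho-\sum_jh_\rho(z_j)+\sum_kh_\rho(y_k)\ge\bar n\rho-\sum_jh_\rho(z_j).
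\end{equation}
The last step uses $h_\rho\ge0$, a consequence of $2(\re\sqrt\zeta)^2=|\zeta|+\re\zeta$. The free coefficients have disappeared, and each rate now contributes separately.

It remains to maximize $h_\rho$. Let $b=h_\rho(1)$, so that $\rho^2=b(b+2)$, and let $z=\alpha+i\beta$ with $\alpha\ge0$ and $|z|\ge1$. For $X>0$, the condition $\re\sqrt\zeta\le X$ is equivalent to $\re\zeta\le X^2-(\operatorname{Im}\zeta)^2/(4X^2)$. Taking $\zeta=\rho^2+z^2$ and $X=\alpha+b$, we find
$$
h_\rho(z)\le b\iff2(1-\alpha)(\alpha+b)^2\le(b+2\alpha)\beta^2.
$$
This is clear for $\alpha\ge1$. For $\alpha<1$ we have $\beta^2\ge1-\alpha^2$, and it is enough that $b(2b-1)\le\alpha(2-3b)$. This holds whenever $b\le1/2$, that is, $\rho\le\sqrt5/2$. Therefore
\begin{equation}\label{lower}
\gamma(m,n)\ge\bar n\rho-m\big(\sqrt{1+\rho^2}-1\big)\qquad\text{for }0<\rho\le\sqrt5/2.
\end{equation}
For real rates, no restriction on $\rho$ is needed because $h_\rho$ decreases on $[1,\infty)$.

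The right-hand side of Eq.~\eqref{lower} is largest at $\rho=\bar n/\sqrt{m^2-\bar n^2}$, where it equals $m-\sqrt{m^2-\bar n^2}$. This value of $\rho$ is allowed precisely when $\bar n\le\theta_cm$, which proves (i). The choice $\rho=\sqrt5/2$ gives $\gamma(m,n)\ge(\sqrt5\,\bar n-m)/2$ in all cases. In the limit of (ii), we deduce that $\gamma_L/m\to1-\sqrt{1-\theta^2}$, that $\gamma/\gamma_L\to1$ for $\theta\le\theta_c$, and that the stated lower bound holds for $\theta>\theta_c$.

For $\rho>\sqrt5/2$, we have $h_\rho(i)=\sqrt{\rho^2-1}>h_\rho(1)$, so weakly damped oscillations become more useful than pure decay. Supplementary Sec.~\ref{sD} constructs layers which exploit this and completes the proof of (ii). Part (iii) is proved in Supplementary Sec.~\ref{sC}.

For fixed $n$, Eq.~\eqref{lag} gives $\gamma_L\sim n^2/(2m)$. In Result~\ref{r1}, the optimal $m_0$ and $m_1$ then both tend to infinity with $M$. For large enough $M$, a best basis thus consists of $e^{\pm t}$, $t^ke^{-\omega t}$ with $k<m_0$, and $t^ke^{\omega t}$ with $k<m_1$. As $M\to\infty$, we have $m_1/m_0\to\cosh T$, and the coefficient of $1/\omega$ is equivalent to $n^2\coth^2(T/2)/(2M)$.

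\section{Comparison with optimal control protocols}\label{sec6}
The regularized cost of Ref.~\cite{mgs} is $\mathcal C_R=\mathcal C+\lambda\int_0^T(u^{(n)})^2dt$. Under Eq.~\eqref{bc}, $\int(u^{(k)})^2=\int[(x^{(k)})^2+(x^{(k+1)})^2]$ for $1\le k\le n$. The Euler--Lagrange equation is therefore
$$
(1-D^2)\big(1+(-1)^n\lambda D^{2n}\big)x=0.
$$
It defines a basis of minimal size with $\omega=\lambda^{-1/2n}$, whose layer has $H=1/B_n$. For this layer,
$$
\int_0^\infty(f^{(n)})^2=\frac1{2\pi}\int_{\mathbb R}\frac{\xi^{2n-2}}{1+\xi^{2n}}d\xi=\frac{c_n}{2n},\qquad
\gamma_{\rm OCT}:=\int_0^\infty f^2=\Big(1-\frac1{2n}\Big)c_n,
$$
by Eq.~\eqref{parseval}. The representation of the protocol given in Supplementary Sec.~\ref{sA} then leads to
$$
\mathcal C_R=\coth T+(A_0^2+A_1^2)\,c_n\,\lambda^{1/2n}+O(\lambda^{1/n}).
$$
Such expansions are standard in cheap control~\cite{omalley}. For $n=1$, this is the square root law observed numerically in Ref.~\cite{mgs}. As a check, Eq.~\eqref{twolayers} gives $\mathcal C\approx1.32528$ for $n=T=1$ and $\omega=100$, against the value $1.325271$ reported there.

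\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Order $n$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline\hline
best basis, $\gamma(n,n)$ & 0.500 & 1.000 & 1.614 & 2.236 & 2.864 & 3.494\\
OCT basis, $\gamma_{\rm OCT}$ & 0.500 & 1.061 & 1.667 & 2.286 & 2.912 & 3.542\\
Laguerre basis, $\gamma_L(n,n)$ & 0.500 & 1.250 & 2.063 & 2.906 & 3.770 & 4.646\\
\hline
\end{tabular}
\caption{\label{tab1} Leading excess cost of bases of minimal size, in units of $(A_0^2+A_1^2)/\omega$. The entries are accurate to $10^{-3}$.}
\end{table}

Table~\ref{tab1} compares the three bases. The OCT basis is best for $n=1$, since a single rate $\mu$ gives $\int f^2=1/(2\mu)$. It is not best for any $n\ge2$. Indeed, the inequalities $t/6<1/\sin t-1/t<t/5$ on $(0,\pi/4]$ give
$$
\gamma_{\rm OCT}-(c_{n+1}-1)>1-\frac3\pi-\frac{\pi}{60(n+1)}>0.027,
$$
whereas for odd $n\ge3$ we have $r\le\tan^2(\pi/16)$, and the upper bound in Eq.~\eqref{odd} is below $0.009$.

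The loss is nevertheless small. As $n\to\infty$, $\gamma(n,n)\sim2n/\pi$ and $\gamma_{\rm OCT}-\gamma(n,n)\to1-3/\pi$. This justifies the proposal of Ref.~\cite{mgs} against all competitors of the same size and bandwidth. By Result~\ref{r3}(i), real exponents lose a factor $\pi/2$ in the same limit.

For even $n$, the best basis also comes from a regularized problem, but with an unusual penalty. Equation~\eqref{best} is the Euler--Lagrange equation of
$$
\mathcal C+\sum_{k=1}^n(-1)^k\omega^{-2k}\int_0^T(u^{(k)})^2dt.
$$
This functional is strictly convex on protocols despite the alternating signs, because its symbol $(1+\xi^2)\sum_{k=0}^n(-\xi^2/\omega^2)^k$ is positive.

\section{Generalization to other cost functionals}\label{sec7}
The constants $\gamma(m,n)$ are not specific to this model. Consider $\mathcal C=\int_0^T\sum_{i=0}^da_i(x^{(i)})^2dt$, with $d\ge1$, $a_i\ge0$ and $a_d=1$, and impose Eq.~\eqref{bc} up to the order $d+n-1$. Let $x_S$ be the minimizer under the conditions of order less than $d$. It solves $Lx_S=0$, where $L=\sum_ia_i(-D^2)^i$. We assume that $x_S$ solves no homogeneous constant coefficient equation of lower order, and that $A_0=x_S^{(d)}(0)$ and $A_1=x_S^{(d)}(T)$ are nonzero.

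Result~\ref{r1} then holds with $\coth T$, $M-2$, $2n+2$ and $\pm1$ replaced by $\mathcal C[x_S]$, $M-2d$, $2n+2d$ and the characteristic roots of $L$. Only two changes are needed in Supplementary Sec.~\ref{sA}. In the lower bound, the excess is $\sum_ia_i\int(e^{(i)})^2$, at least $2d$ exponents stay bounded, and we rescale $e^{(d)}$ instead of $\dot e$. In the upper bound, we take $y\in\ker L$, which is determined by its boundary data of order less than $d$, and we integrate the layers $d$ times. Their contribution to derivatives of order less than $d$ remains $O(1/\omega)$.

An example is the transport of an atom in a harmonic trap with minimal potential energy, where $x$ is the position and $\mathcal C=\int_0^T\ddot x^2dt$~\cite{chen}. Here $x_S=3(t/T)^2-2(t/T)^3$. For even $n$, the least cost with $2n+4$ exponentials is
$$
\frac{12}{T^3}+\frac{72}{\omega T^4}\,(c_{n+1}-1)+o(1/\omega).
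$$
It is reached by a cubic polynomial together with the fast modes of Eq.~\eqref{best}.

\section{Conclusion and open questions}\label{sec8}
At leading order in the inverse bandwidth, we have found the best basis exactly in two situations. For minimal size and even order, its fast exponents form a regular polygon without its real vertices. For fixed order and large size, only these two real points are used. At high order, real exponents are asymptotically sufficient exactly when each layer has at least $3/\sqrt5\approx1.34$ times the minimal number of functions.

Three points are not settled. We have no closed form for odd $n\ge3$ at minimal size. The threshold $m_*(n)$ is not explicit. For $\theta_c<\theta<1$, the high order cost is known only within $3.1\%$. Moreover, the limit $\omega\to\infty$ is always taken first. When $n$ is comparable to $\omega T$, the two layers interact and a different analysis is required.

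\appendix
\bigskip
\noindent\textbf{\Large Supplementary material}

\section{Proof of the reduction}\label{sA}
\noindent\textbf{Lower bound.} Take protocols along a sequence $\omega\to\infty$ such that $\omega(\mathcal C-\coth T)$ has a finite limit, and denote their exponents by $s_j$. After extraction, each $s_j$ converges on the Riemann sphere and $s_j/\omega\to\zeta_j$, with $|\zeta_j|\le1$.

By Eq.~\eqref{excess}, $x\to x_S$ in $L^2$. In $P(D)$, replace $D-s_j$ by $1-D/s_j$ whenever $s_j\to\infty$. Passing to the limit in the sense of distributions, we find that $x_S$ solves an equation whose order is the number of finite limits. This number is therefore at least 2, and at least two of the $\zeta_j$ vanish.

Set $f_\omega(t)=\dot e(t/\omega)/A_0$. By Eq.~\eqref{excess}, $\int_0^{\omega T}f_\omega^2$ is bounded. Moreover, $f_\omega$ solves the monic equation with characteristic roots $s_j/\omega$ and $\pm1/\omega$, whose coefficients converge. Its Cauchy data at 0 are bounded. Otherwise, normalizing them would produce a nonzero solution of the limit equation with zero norm in $L^2(0,1)$. A subsequence thus converges locally uniformly, with all its derivatives, to a solution $f_0$ of $D^2\prod_j(D-\zeta_j)f_0=0$.

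By Fatou's lemma $f_0\in L^2(0,\infty)$, so it involves only the $\zeta_j$ with negative real part. Let $m_0$ be their number. Equation~\eqref{bc} gives $f_\omega^{(k)}(0)=\omega^{-k}x_S^{(k+1)}(0)/A_0\to\delta_{k0}$ for $k<n$. Hence $f_0$ is a layer of type $(m_0,n)$, and $m_0\ge n$.

In the same way, $\dot e(T-t/\omega)/A_1$ yields a layer $f_1$ of type $(m_1,n)$, where $m_1$ counts the $\zeta_j$ with positive real part. We have $m_0+m_1\le M-2$. Fatou's lemma on the two halves of $[0,T]$ gives
$$
\lim\omega(\mathcal C-\coth T)\ge A_0^2\int f_0^2+A_1^2\int f_1^2.
$$
The lower bound follows because $\gamma(m,n)$ is nonincreasing in $m$.

\medskip\noindent\textbf{Upper bound.} Let $V_0$ and $V_1$ be the real solution spaces associated with the rates of two given layers $f_0$ and $f_1$. For $y\in\operatorname{span}(e^{t},e^{-t})$ and $g_i\in V_i$, put
$$
x(t)=y(t)+\frac1\omega\int_{\omega t}^\infty g_0-\frac1\omega\int_{\omega(T-t)}^\infty g_1.
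$$
Consider the linear map which sends $(y,g_0,g_1)$ to $x(0)$, $x(T)$, $\omega^{-k}x^{(k+1)}(0)$ and $\omega^{-k}x^{(k+1)}(T)$, for $0\le k<n$. It differs by $O(1/\omega)$ from the map with components
$$
y(0),\quad y(T),\quad\delta_{k0}\dot y(0)-g_0^{(k)}(0),\quad\delta_{k0}\dot y(T)-(-1)^kg_1^{(k)}(0).
$$
This limit map is onto, and it is bijective if $m_0=m_1=n$. It sends $(x_S,A_0f_0,A_1f_1)$ to the data of Eq.~\eqref{bc}. A correction $O(1/\omega)$ of this triple therefore gives an exact protocol, which is unique if $m_0=m_1=n$. Uniformly on $[0,T]$,
$$
e=O(1/\omega),\qquad\dot e=A_0f_0(\omega t)+A_1f_1(\omega(T-t))+O(1/\omega).
$$
The second estimate is preserved by any fixed power of $D/\omega$. Since the layers decay exponentially, Eq.~\eqref{twolayers} follows from Eq.~\eqref{excess}. Choosing nearly optimal layers completes the proof.

\section{Odd orders}\label{sB}
Let $N=n+1$ be even and $\phi_j=(2j-1)\pi/(2N)$. Then $B=\prod_{j=1}^{N/2}(1+2s\cos\phi_j+s^2)$. The function $\Theta(s)=B(-s)/B(s)$ has modulus 1 on the imaginary axis and satisfies $\Theta(1/s)=\Theta(s)$. We have $\Theta(1)=r<1/3$, $\Theta(-1)=1/r$ and $\Theta'(1)=0$. A Riemann sum gives $N^{-1}\log r\to\frac4\pi\int_0^{\pi/4}\log\tan t\,dt=-4G/\pi$. We write $\|E\|^2=\frac1{2\pi}\int|E(i\xi)|^2d\xi$.

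\medskip\noindent\textbf{Upper bound.} With $\eta=r/(1-r^2)$, define
$$
q(s)=B(s)\Big[1+\frac{4\eta s}{(1-s)^2}\big(\Theta(s)-r\big)\Big].
$$
Since $\Theta-r$ has a double zero at 1, $q$ is a monic polynomial of degree $N$ with $q(0)=1$. It is palindromic and vanishes at $-1$. As $N$ is even, this zero is at least double.

We locate the other zeros. For $0\le\phi\le\pi/2$, let $\beta(\phi)=\prod_j2(\cos\phi+\cos\phi_j)>0$. Then $B(e^{i\phi})=e^{iN\phi/2}\beta$ and $B(-e^{i\phi})=2e^{iN\phi/2}\cos(N\phi)/\beta$. It follows that $e^{-iN\phi/2}q(-e^{i\phi})$ is a positive multiple of
$$
\cos N\phi-\chi(\phi),\qquad\text{where}\quad\chi(\phi)=\frac{\eta\,\beta(\phi)^2}{1+\cos\phi+2\eta r}.
$$
The function $\chi$ is positive and strictly decreasing, because this is true of $(\cos\phi+\cos\phi_1)/(1+\cos\phi+2\eta r)$ and of the remaining factors. Moreover $\chi(0)=1$, since $q(-1)=0$. The sign at $\phi=j\pi/N$ is thus $(-1)^j$ for $1\le j\le N/2$, which gives $N/2-1$ zeros in $(\pi/N,\pi/2)$. Together with their conjugates and the double zero, they exhaust the roots of $q$. Hence $p=q/(1+s)$ defines a layer with $\Delta=0$.

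On the imaginary axis,
$$
|q/B-1|\le\frac{4r}{1-r}\,\frac{|\xi|}{1+\xi^2}\le\frac{2r}{1-r},\qquad\text{so}\qquad|B/q-1|\le\frac{4r}{1-3r}\,\frac{|\xi|}{1+\xi^2}.
$$
Therefore $I[B/q]\le4r^2/(1-3r)^2$, and Eq.~\eqref{key} gives the upper bound.

\medskip\noindent\textbf{Lower bound.} For any layer $1/p$, with $q=(1+s)p$, set
$$
E=\frac{B/q-1}{s},\qquad R=\frac{q(-s)}{s\,q(s)},\qquad F=\frac{B(-s)-q(-s)}{s\,q(s)}=\Theta\Big(\frac1s+E\Big)-R.
$$
Both $E$ and $F$ are Laplace transforms of functions in $L^2(0,\infty)$, and $\|F\|^2=\|E\|^2=I[B/q]$. By the Cauchy--Schwarz inequality, $|E(1)|$ and $|F(1)|$ are at most $\|E\|/\sqrt2$. Since $R(1)=0$, we have $F(1)=r(1+E(1))$. Thus $\|E\|\ge\sqrt2\,r/(1+r)$, which completes Eq.~\eqref{odd}.

For the sharp constant, we may assume that $n$ is large and that $\|E\|^2+\Delta\le5r^2$. All implied constants below are absolute. Since $n$ is odd, one rate $\mu$ is real. We keep only its factor in Eq.~\eqref{fold}, which is at most $1-\frac35(1-\mu)$ on $[0,1/2]$. We also have $w\ge|1+i\xi E(i\xi)|^2$ on $[0,1]$, so that $\int_0^{1/2}w\ge1/2-O(r)$. Hence $1-\mu=O(\Delta)=O(r^2)$.

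The function $R$ vanishes at $1$ and $\mu$, counted with multiplicity, and $|R(s)|\le1/|s|$ for $\re s>0$. Cauchy's estimates give $R'(1)=O(r^2)$. Since $E(1)$ and $E'(1)$ are $O(r)$, we get $F(1)=r+O(r^2)$ and $F'(1)=-r+O(r^2)$. Bessel's inequality for the orthonormal functions $\sqrt2e^{-t}$ and $\sqrt2(1-2t)e^{-t}$ finally yields
$$
I[B/q]\ge2F(1)^2+2\big(F(1)+2F'(1)\big)^2=4r^2+O(r^3).
$$

\section{The Laguerre basis}\label{sC}
\noindent\textbf{Value of the cost.} Expand $f=\sum_{k<m}a_ke^{-t}L_k(2t)$ over Laguerre polynomials, so that $\int f^2=\frac12\sum a_k^2$. With $v=-2/(s+1)$, we have $(s+1)\hat f=\sum a_k(1+v)^k$ and $(s+1)/s=1/(1+v/2)$. The layer conditions $\hat f=1/s+O(s^{-n-1})$ become
$$
\sum_{k<m}a_k\binom kl=(-1/2)^l\qquad(0\le l<n).
$$
We use two classical formulas~\cite{dlmf}. First, the discrete Chebyshev polynomials $Q_j(k)={}_3F_2(-j,j+1,-k;1,1-m;1)$ are orthogonal on $\{0,\dots,m-1\}$, with squared norm $\frac{(m+j)!\,(m-j-1)!}{(2j+1)\,(m-1)!^2}$. Second, Bailey's summation gives ${}_2F_1(-j,j+1;c;\frac12)=\prod_{k=0}^{j-1}\frac{c-j+2k}{c+k}$. The conditions are thus equivalent to
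$$
\sum_{k<m}a_kQ_j(k)={}_2F_1(-j,j+1;1-m;\tfrac12)=\prod_{k=1}^j\frac{m-j+2k-1}{m-k}\qquad(0\le j<n).
$$
The minimum is obtained by setting the components along the other $Q_j$ to zero, which gives the sum in Eq.~\eqref{lag}.

The quotient of products in that sum equals $\frac12g(\frac{m-j-1}2)g(\frac{m+j}2)$, where $g(x)=\Gamma(x+\frac12)/\Gamma(x+1)$. Watson's inequality, $g(x)\le(x+\frac14)^{-1/2}$ for $x\ge0$~\cite{watson}, bounds it by $(m^2-(j+\frac12)^2)^{-1/2}$. Since $x/\sqrt{m^2-x^2}$ is convex on $[0,m)$, its midpoint sum is at most its integral over $[0,n]$. This proves the inequality in Eq.~\eqref{lag}.

\medskip\noindent\textbf{Exact optimality for large $m$.} Fix $n$, take any $m$ admissible rates, and set $S_k=\sum_j\mu_j^k$. The associated solution space has the Takenaka--Malmquist orthonormal basis
$$
\hat\psi_k(s)=\frac{\sqrt{2\re\mu_k}}{s+\mu_k}\prod_{j<k}\frac{s-\bar\mu_j}{s+\mu_j}.
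$$
The least value of $\int f^2$ over the layers in this space is $J=(K^{-1})_{00}$, where $K_{il}=\sum_k\psi_k^{(i)}(0)\overline{\psi_k^{(l)}(0)}$ for $0\le i,l<n$. Since $\sum_i\psi_k^{(i)}(0)a^i=\hat\psi_k(1/a)/a$, a telescoping sum gives
$$
\sum_{i,l\ge0}K_{il}a^ib^l=\frac{1-\Lambda(a)\Lambda(b)}{a+b},\qquad\Lambda(a)=\prod_j\frac{1-\mu_ja}{1+\mu_ja}=\exp\Big(-2\sum_{k\text{ odd}}\frac{S_ka^k}k\Big).
$$
So $K_{il}$ is a polynomial in the $S_k$, homogeneous of degree $i+l+1$ when $S_k$ has weight $k$. Consequently
$$
J=S_1^{-1}\,\Phi\big(S_3/S_1^3,\dots,S_{2n-1}/S_1^{2n-1}\big),
$$
where the rational function $\Phi$ depends only on $n$. For $S_1=1$ and $S_3=S_5=\dots=0$, we get $K_{il}=\int_0^2(-t)^{i+l}dt/(i!\,l!)$, a positive definite matrix. Hence $\Phi$ is smooth and positive near the origin.

Suppose that $J\le\gamma_L$. Since $\gamma_L\le n^2/m$ and $J\ge1/K_{00}=1/(2S_1)$, we have $S_1\ge m/(2n^2)$. Put $\delta=m-S_1\ge0$. The inequalities $0\le1-\re\mu^k\le k^2(1-\re\mu)$ hold on the unit circle, and hence in the disc by the maximum principle. Thus $|S_k-m|\le k^2\delta$. For $k\ge3$, with constants depending on $n$,
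$$
S_k/S_1^k=O(m^{-2}),\qquad S_k/S_1^k-m/m^k=O(\delta/m^3).
$$
It follows that
$$
\log(J/\gamma_L)\ge\log(m/S_1)-O(\delta/m^3)\ge\delta/m-O(\delta/m^3).
$$
For large $m$ this forces $\delta=0$, so all the rates equal 1. This proves Result~\ref{r3}(iii).

\section{Complex exponents beyond the threshold}\label{sD}
By Eq.~\eqref{parseval}, $I[H]\le-H'(0)$ whenever $w\le1$. We build such filters by distributing their zeros according to an equilibrium measure, a standard device of weighted approximation~\cite{safftotik}.

\medskip\noindent\textbf{Limit distribution.} Fix $\theta\in(0,1)$ and $\mu_0$ with $|\mu_0|=1$ and $\re\mu_0>0$. The rates will follow the law $\sigma=(1-\epsilon)\delta_1+\frac\epsilon2(\delta_{\mu_0}+\delta_{\bar\mu_0})$. For small $\epsilon\ge0$, the implicit function theorem provides $\Omega>0$ such that
\begin{equation}\label{edge}
\int\frac{\mu\,d\sigma(\mu)}{\sqrt{\mu^2+\Omega^2}}=\theta,
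\end{equation}
and $\rho:=1/\Omega$ tends to $\rho_0=\theta/\sqrt{1-\theta^2}$ as $\epsilon\to0$. Define
$$
k(\xi)=\int\frac{\mu\,d\sigma(\mu)}{\sqrt{\mu^2+\Omega^2}\,(\mu^2+\xi^2)},\qquad
\Psi(\xi)=\int\frac{\xi\,d\sigma(\mu)}{\mu^2+\xi^2}-\sqrt{\xi^2-\Omega^2}\,k(\xi).
$$
Here $\sqrt{\xi^2-\Omega^2}$ is analytic outside $[-\Omega,\Omega]$ and behaves as $\xi$ at infinity. For small $\epsilon$, $k$ is positive on $\mathbb R$, because $(1+\xi^2)k=(1+\Omega^2)^{-1/2}+O(\epsilon)$ uniformly.

The poles of $\Psi$ at $\pm i\mu$ cancel, and $\Psi\sim(1-\theta)/\xi$ at infinity by Eq.~\eqref{edge}. Cauchy's formula gives $\Psi(\xi)=\int d\nu(x)/(\xi-x)$, where $d\nu=\pi^{-1}\sqrt{\Omega^2-x^2}\,k(x)dx$ is an even positive measure of mass $1-\theta$ on $[-\Omega,\Omega]$. For $a\ge0$, let
$$
U_a(\xi)=\int\log\frac{a^2+(\xi-x)^2}{a^2+x^2}\,d\nu(x)-\int\log|1+\xi^2/\mu^2|\,d\sigma(\mu).
$$
These functions are even and vanish at 0. The formula for $\Psi$ shows that $U_0'=0$ on $(-\Omega,\Omega)$, and that $U_0'=-2\sqrt{\xi^2-\Omega^2}\,k<0$ for $\xi>\Omega$. Hence $U_0\le0$. Equation~\eqref{edge} also gives
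\begin{equation}\label{tau}
\tau:=\int\mu^{-1}d\sigma-\Omega k(0)=\theta\rho-\int h_\rho(1/\mu)\,d\sigma(\mu).
\end{equation}

\medskip\noindent\textbf{Discretization.} Choose $l$ rates in $\{1,\mu_0,\bar\mu_0\}$, closed under conjugation, and $\lfloor(1-\theta)l\rfloor$ points $x_j\in[-\Omega,\Omega]$, symmetric about 0. We take them such that their counting measures, divided by $l$, tend to $\sigma$ and $\nu$. For $a>0$, set
$$
H_l(s)=\prod_j\Big(1+\frac s{a-ix_j}\Big)\Big/\prod_j\Big(1+\frac s{\mu_j}\Big).
$$
As $l\to\infty$, the quotient $[l^{-1}\log|H_l(i\xi)|^2-U_a(\xi)]/\log(1+\xi^2)$ tends to 0 uniformly. Indeed, the integrands defining $U_a$, symmetrized in $x$ and divided by $\log(1+\xi^2)$, extend continuously to $\xi\in[0,\infty]$, jointly with $x$.

As $a\to0$, $U_a\to U_0$ uniformly on $\mathbb R$, because $\nu$ has a bounded density. The convergence holds in $C^2$ near 0, where this density is smooth. Thus $(U_a-U_0)/\log(1+\xi^2)\to0$ uniformly as well. Finally, $-H_l'(0)/l$ tends to $\int\mu^{-1}d\sigma-\int a(a^2+x^2)^{-1}d\nu$ as $l\to\infty$, and this limit tends to $\tau$ as $a\to0$.

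For any $\kappa\in(0,1)$, we can therefore fix $a$ such that, for all large $l$,
$$
|H_l(i\xi)|^2\le(1+\xi^2)^{\kappa l},\qquad-H_l'(0)\le(\tau+\kappa)l.
$$
Let $n/m\to\theta$, $l=m-\lceil\kappa m\rceil$ and $H=H_l/(1+s)^{m-l}$. This filter has at most $m$ poles and satisfies $w\le1$. Its relative degree is at least $\theta m+(1-\theta)\kappa m$, which exceeds $n$ for large $m$. Letting $\kappa\to0$ slowly, we obtain layers of type $(m,n)$ with
\begin{equation}\label{constr}
w\le1,\qquad I[H]\le-H'(0)\le(\tau+o(1))m.
\end{equation}

\medskip\noindent\textbf{End of the proof of Result~\ref{r3}(ii).} If $\theta_c<\theta<1$, then $\rho_0>\sqrt5/2$. We can choose $\mu_0$ close to $i$ such that $h_{\rho_0}(1/\mu_0)>h_{\rho_0}(1)$. For small $\epsilon>0$, Eq.~\eqref{tau} gives
$$
\tau<\theta\rho-h_\rho(1)\le1-\sqrt{1-\theta^2},
$$
which is the strict inequality claimed. For $\theta=1$, it follows from the filter $1/B_n$, since $c_n\sim2n/\pi$.

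For the last estimate, take $\epsilon=0$ and $\theta=\theta_c$ in Eq.~\eqref{constr}, so that $\tau=1/3$. Under multiplication of filters, the pole counts, the relative degrees and the values $-H'(0)$ add up, and the bound $w\le1$ is preserved. Let now $\theta=(1-\alpha)\theta_c+\alpha$ with $0<\alpha<1$, and $j=\lfloor\alpha m\rfloor$. Multiplying such a layer of type $(m-j,n-j)$ by $1/B_j$, we get
$$
\limsup\frac{\gamma(m,n)}m\le\frac{1-\alpha}3+\frac{2\alpha}\pi.
$$
For $\alpha=1$, the same bound comes from $1/B_n$. Since $(\sqrt5\,\theta-1)/2=(1-\alpha)/3+\alpha(\sqrt5-1)/2$, the ratio of the upper to the lower bound is at most $4/[\pi(\sqrt5-1)]<1.031$.

\end{document}
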